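# Learning and Maximizing Influence from Cascade Sizes Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an unknown independent cascade network under *full-bandit* feedback: the learner seeds a set of nodes and is told only how many nodes the cascade reaches. Existing methods treat the influence function as a generic submodular function. With polynomially many queries, they guarantee only a constant fraction of the optimum. We show that polynomially many cascade sizes determine the influence of *every* seed set to any inverse-polynomial accuracy, and we give a polynomial-time algorithm that outputs such a network. The result holds for all undirected networks, all directed acyclic networks, and their common generalization, with an unknown graph and arbitrary edge probabilities. The main tool is a stability theorem for bond percolation: pairwise connection probabilities determine the law of the whole cluster partition in total variation, with polynomial loss. It follows that polynomially many queries, of unrestricted size, find a seed set arbitrarily close in value to the exact optimum.

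## 1 Introduction

This paper studies how to learn and maximize the influence function of an unknown network when each experiment reports a single number, the size of the resulting cascade. An advertiser, for example, may choose who receives a product and observe total adoption without learning who adopted, when, or through whom. In the independent cascade model [15], this is called full-bandit feedback [26].

One can ignore the network and use only the submodularity of the influence function. This approach has two limitations.

- It cannot approach the optimum. For general monotone submodular functions, polynomially many value queries cannot beat the ratio $1-1/e$ [20]. Treating each $k$-set as a separate arm instead costs $\binom nk$ queries.
- It cannot predict the influence of untested seed sets. Polynomially many exact queries cannot approximate a general monotone submodular function everywhere within a factor $o(\sqrt n/\log n)$ [11].

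The question is whether the cascade structure removes these barriers even though no part of a cascade is visible. We show that it does for undirected networks, acyclic networks and mixtures of the two. Our contributions are the following.

- For undirected networks on $n$ nodes, $\tilde{\mathcal O}(n^{12}\varepsilon^{-4})$ non-adaptive queries and polynomial time suffice to learn all $2^n$ influences within $\varepsilon n$ (Theorem 7.5). No condition on degrees, edge probabilities or correlation decay is needed.
- The method extends to every network whose strongly connected components are undirected (Theorem 8.4). Neither the components nor their order is known in advance.
- On these networks, polynomially many queries suffice to optimize influence under any constraint. For undirected networks and an average budget of $k$ seeds per round, the regret against the *exactly* optimal $k$-set is $\tilde{\mathcal O}(n^{18/5}T^{4/5})$ (Section 9).

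Two cases are not covered: networks with asymmetric directed cycles, and protocols that cap every exploratory seed set at $k$ nodes. We have not optimized the exponents.

## 2 Related work

Most work on online influence maximization observes the inside of a cascade. The feedback may be the state of each tested edge [9, 28], the activation times [30], or the nodes reached by each seed [27]. Valko [26] presents bandit influence maximization under global diffusion models as an open problem, and for full-bandit feedback points to results for a single seed. For larger seed sets, Nie et al. [21] obtain $(1-1/e)$-regret of order $T^{2/3}$ from submodularity alone. Tajdini et al. [25] give nearly matching bounds for general submodular rewards. On undirected networks, the greedy ratio improves to $1-1/e+c$ for a small constant $c$ [16].

A second line of research learns the network or its influence function. Narasimhan et al. [19] and He et al. [13] bound the average error over a seed distribution, using the identities of activated nodes. Amin et al. [1] recover special graph classes from final activated sets. Angluin, Aspnes and Reyzin [2] learn arbitrary networks from one output node, but their queries can suppress nodes and return exact probabilities.

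To our knowledge, no earlier method learns the influence function everywhere, or approaches the exact optimum, from polynomially many cascade sizes on either all undirected or all acyclic networks. Table 1 gives a comparison.

**Table 1.** Guarantees available with polynomially many cascades.

| Works | Feedback | Experiments | Guarantee |
|---|---|---|---|
| [9, 28] | tested edges | at most $k$ seeds | ratio of the offline oracle |
| [30] | activation times | at most $k$ seeds | ratio of the offline oracle |
| [13, 19] | activated nodes | sampled seeds | small average error |
| [2] | exact probability at one node | seeds and suppressions | exact learning |
| [21] | size | at most $k$ seeds | ratio $1-1/e$ |
| [16], undirected | size | at most $k$ seeds | ratio $1-1/e+c$ |
| This paper, chain networks | size | any seed set | all influences within $1\pm\varepsilon$ |

Our proofs use several existing ideas.

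- The convexity of the expected number of clusters, and the block form of its Hessian, are the graphic-matroid case of the Poisson rounding theorem of Dughmi, Roughgarden and Yan [10]. We derive a total variation bound from this Hessian.
- Lemma 5.1 is a two-point version of the random-order calculation behind Shapley centrality [8].
- Section 8 uses reverse reachable sets [5], a matching loss [3], and gradient descent on the Lovász extension [12, 18].
- Section 8 also queries the true downstream system at states generated by the current model. Xu et al. [29] use this device for nested grey-box functions.

## 3 Cascade modelling

We use two representations of a cascade. The first applies to every network, and the second to undirected networks.

### 3.1 Live-arc representation

Let $V=[n]$ with $n\ge2$. A *network* $p$ assigns a probability $p_{uv}\in[0,1]$ to each arc $(u,v)$ with $u\ne v$.

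**Definition 3.1 (Influence function).** Each arc is *live* independently with its probability. Let $S(A)$ be the set of nodes reachable from $A\subseteq V$ along live arcs, including $A$ itself. The influence of $A$ is $\sigma_p(A)=\mathbb E|S(A)|$.

The function $\sigma_p$ is monotone and submodular [15]. A set $D$ is *closed* if $p_{uv}=0$ whenever $u\in D$ and $v\notin D$.

**Definition 3.2 (Chain network).** A network is *undirected* if $p_{uv}=p_{vu}$ for all $u,v$. It is a *chain network* if $p_{uv}=p_{vu}$ whenever $u$ and $v$ lie in the same strongly connected component of the graph $\{(x,y):p_{xy}>0\}$.

The name follows the chain graphs of graphical modelling [17].

### 3.2 Cluster representation

Let $p$ be undirected. Open each unordered pair $e$ independently with probability $p_e$. The connected components, or *clusters*, form a random partition $\Pi$ of $V$. We write $P_p$ for its law and $C_u$ for the cluster of $u$.

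An exploration from $A$ tests each pair at most once, from a reached node to an unreached one. Hence $S(A)$ has the same law as the union of the clusters meeting $A$. For undirected $p$ and $q$, this gives

$$\|\sigma_p-\sigma_q\|_\infty\le n\,\mathrm{TV}(P_p,P_q),\tag{1}$$

where the norm is the maximum over all seed sets.

**Definition 3.3 (Separation probability).** For $e=\{u,v\}$, let $d_e(p)=\mathbb P(C_u\ne C_v)$.

We also describe undirected networks by *rates* $\theta_e\ge0$, with $p_e=1-e^{-\theta_e}$. In that case we write $P_\theta$ and $d(\theta)$. The expected number of clusters is $\kappa(\theta)=\mathbb E_\theta|\Pi|$.

### 3.3 Some examples

The following are all chain networks.

1. Any undirected network, with arbitrary and unequal edge probabilities.
2. Any directed acyclic network, of any depth and degree.
3. Undirected communities joined by one-way arcs that form no cycle among the communities.

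The edge probabilities need not be identifiable. In an undirected triangle with $p_{12}=1$, only the product $(1-p_{13})(1-p_{23})$ affects the cascades. We therefore aim to learn the influence function.

## 4 Problem formulation

The learner knows $V$ and is given $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, it must output a network $q$ such that

$$\|\sigma_q-\sigma_p\|_\infty\le\varepsilon n.\tag{2}$$

Every nonempty set has influence at least one. Replacing $\varepsilon$ by $\varepsilon/n$ therefore gives a multiplicative $1\pm\varepsilon$ approximation everywhere.

**Assumption 4.1.** A query $A\subseteq V$ returns a number $Y\in[0,n]$ whose conditional mean, given the past and $A$, is $\sigma_p(A)$.

**Assumption 4.2.** The unknown network $p$ is a chain network.

**Remark 4.1.** The size of a fresh cascade satisfies Assumption 4.1. So does $n$ times a single bit stating whether an anonymous, uniformly random node was reached.

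Running times count arithmetic operations, exponentials and random draws at unit cost. Sections 5–7 treat undirected networks, and Section 8 treats chain networks.

## 5 Learning of the separation probabilities from cascade sizes

A cascade size weights each cluster by its number of nodes. A random order of the nodes cancels this weight.

**Lemma 5.1.** *Let $p$ be undirected and $u\neq v$. Let $B$ be the set of nodes that precede $u$ in a uniformly random order of $V$. Then*

$$d_{\{u,v\}}(p)=\mathbb E_B\big[\sigma_p(B\cup\{u,v\})-\sigma_p(B\cup\{v\})\big].$$

*Proof.* For fixed $B$, the cluster representation gives

$$\sigma_p(B\cup\{u,v\})-\sigma_p(B\cup\{v\})=\mathbb E\big[|C_u|\,\mathbf 1\{v\notin C_u\}\,\mathbf 1\{C_u\cap B=\emptyset\}\big].$$

Given $\Pi$, we have $C_u\cap B=\emptyset$ exactly when $u$ is the first node of $C_u$ in the order. This has probability $1/|C_u|$. Averaging over $B$ leaves $\mathbb P(v\notin C_u)$. ∎

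## 6 Algorithm

Algorithm 1 estimates the separation probabilities and then fits a network to them. Its parameters are

$$M=\binom n2,\qquad \Lambda=\Big\lceil2\ln\frac{12M^3}{\varepsilon^2}\Big\rceil,\qquad \xi=\xi(\varepsilon)=\frac{\varepsilon^2}{12M^2\Lambda},\qquad m=\Big\lceil\frac{8n^2}{\xi^2}\ln\frac{2n^2}{\delta}\Big\rceil.$$

Since $\Lambda e^{-\Lambda}\le e^{-\Lambda/2}$, they satisfy

$$Me^{-\Lambda}\le\xi.\tag{3}$$

> **Algorithm 1: Learning an undirected network from cascade sizes**
>
> 1. Repeat the following $m$ times.
>    - Draw a uniformly random order $u_1,\dots,u_n$ of $V$.
>    - For each $v\in V$ and $0\le i\le n$, query $\{u_1,\dots,u_i\}\cup\{v\}$ and call the answer $Y_{v,i}$.
>    - For each $i\ge1$ and $v>u_i$, record $Y_{v,i}-Y_{v,i-1}$ for the pair $\{u_i,v\}$.
> 2. Let $\hat d_e$ be the average of the $m$ records for $e$, clipped to $[0,1]$.
> 3. Find $\hat\theta$ whose objective value is within $\xi^2/2$ of the minimum in
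> $$\min_{\theta\in[0,\Lambda]^M}\;L(\theta):=\kappa(\theta)+\langle\hat d,\theta\rangle.\tag{4}$$
> 4. Return $q_e=1-e^{-\hat\theta_e}$.

**Remark 6.1.** Step 3 makes no queries. We show below that (4) is convex and can be solved in polynomial time by simulating percolation.

## 7 Analysis

For a vector $\Delta$ indexed by pairs and for disjoint sets $C,C'$, write

$$\Delta(C,C')=\sum_{u\in C,\,v\in C'}\Delta_{\{u,v\}}.$$

Sums over $\{C,C'\}$ range over unordered pairs of distinct clusters of $\Pi$. The partition obtained by merging $C$ and $C'$ is denoted by $\Pi^{C,C'}$.

We start with a form of Russo's formula [23] and its consequence for $\kappa$, which is a special case of [10].

**Lemma 7.1.** *For every function $g$ of partitions,*

$$\big\langle\Delta,\nabla_\theta\mathbb E_\theta g(\Pi)\big\rangle=\mathbb E_\theta\sum_{\{C,C'\}}\Delta(C,C')\big(g(\Pi^{C,C'})-g(\Pi)\big).\tag{5}$$

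*Moreover, $\nabla\kappa(\theta)=-d(\theta)$ and*

$$\Delta^\top\nabla^2\kappa(\theta)\Delta=\mathbb E_\theta\sum_{\{C,C'\}}\Delta(C,C')^2.\tag{6}$$

*In particular, $\kappa$ is convex.*

*Proof.* Let $g_0$ and $g_1$ be the means of $g(\Pi)$ when the pair $e$ is forced closed and forced open. Then

$$\mathbb E_\theta g=e^{-\theta_e}g_0+(1-e^{-\theta_e})g_1,\qquad\text{so}\qquad\partial_e\mathbb E_\theta g=g_1-\mathbb E_\theta g.$$

The last expression is the expected change in $g$ when $e$ is added to the open pairs. Adding $e$ has no effect if its endpoints share a cluster, and otherwise merges their two clusters. Multiplying by $\Delta_e$ and summing proves (5).

Each merge lowers $|\Pi|$ by one, so $\nabla\kappa=-d$. Next take $g(\Pi)=\sum_{\{C,C'\}}\Delta(C,C')$, whose mean is $\langle\Delta,d(\theta)\rangle$. Merging $C$ and $C'$ lowers this function by exactly $\Delta(C,C')$. Equation (5) now gives (6). ∎

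The same quantities $\Delta(C,C')$ appear in (5) and (6). The curvature of $\kappa$ therefore controls the rate of change of every event about the partition.

**Lemma 7.2 (Partition Discrepancy Bound).** *For all rate vectors $\theta,\theta'$,*

$$\mathrm{TV}(P_\theta,P_{\theta'})^2\le M\,\big\langle\theta'-\theta,\;d(\theta)-d(\theta')\big\rangle.$$

*Proof.* Put $\Delta=\theta'-\theta$, $\theta_s=\theta+s\Delta$ and $Q(s)=\Delta^\top\nabla^2\kappa(\theta_s)\Delta$. Let $g$ be the indicator of any set of partitions. Then

$$
\begin{aligned}
|\mathbb E_{\theta'}g-\mathbb E_\theta g|
&\le\int_0^1\mathbb E_{\theta_s}\sum_{\{C,C'\}}|\Delta(C,C')|\,ds\\
&\le\int_0^1\sqrt{M\,Q(s)}\,ds\\
&\le\Big(M\int_0^1Q(s)\,ds\Big)^{1/2}.
\end{aligned}
$$

The first inequality follows from (5). The second uses (6) and Cauchy–Schwarz, since there are at most $M$ pairs of clusters. The third is Jensen's inequality. Finally,

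$$\int_0^1Q(s)\,ds=\langle\Delta,\nabla\kappa(\theta')-\nabla\kappa(\theta)\rangle=\langle\Delta,d(\theta)-d(\theta')\rangle.\qquad∎$$

The next lemma accounts for estimation error, optimization error, and edges of probability one.

**Lemma 7.3.** *Let $p$ be undirected and $\|\hat d-d(p)\|_\infty\le\xi$. Every $\hat\theta$ allowed by Step 3 satisfies $\mathrm{TV}(P_p,P_{\hat\theta})\le\varepsilon$.*

*Proof.* Let $\theta^\circ_e=\min\{\Lambda,-\ln(1-p_e)\}$. This truncation changes each edge probability by at most $e^{-\Lambda}$. By coupling and (3),

$$\mathrm{TV}(P_p,P_{\theta^\circ})\le\xi,\qquad\text{and hence}\qquad\|\hat d-d(\theta^\circ)\|_\infty\le2\xi.\tag{7}$$

Put $\Delta=\theta^\circ-\hat\theta$, so that $\|\Delta\|_1\le\Lambda M$. By (6), the second derivative of $L$ in direction $\Delta$ is at most $\|\Delta\|_1^2$. For $s=\xi/(\Lambda M)\le1$, the point $\hat\theta+s\Delta$ is feasible. Therefore

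$$-\frac{\xi^2}2\le L(\hat\theta+s\Delta)-L(\hat\theta)\le s\,\langle\Delta,\hat d-d(\hat\theta)\rangle+\frac{\xi^2}2.$$

This gives $\langle\Delta,d(\hat\theta)-\hat d\rangle\le\Lambda M\xi$. Together with (7),

$$\langle\Delta,d(\hat\theta)-d(\theta^\circ)\rangle\le3\Lambda M\xi.$$

Lemma 7.2 yields $\mathrm{TV}(P_{\hat\theta},P_{\theta^\circ})^2\le3\Lambda M^2\xi=\varepsilon^2/4$. The total distance is at most $\varepsilon/2+\xi\le\varepsilon$. ∎

**Remark 7.1.** Lemmas 7.2 and 7.3 use $M$ only as an upper bound on the number of pairs. They remain valid, with the same parameters, on fewer than $n$ nodes.

For the computation we use a standard guarantee for stochastic gradient descent.

**Lemma 7.4 ([7, 31]).** *Let $F$ be convex on $[0,W]^N$. Suppose that at each iterate we receive a vector of sup-norm at most $G$, whose conditional mean is within $b$ of a subgradient in sup-norm. Run $T$ steps of projected gradient descent with step size $W/(G\sqrt T)$. With probability at least $1-\delta$, the average iterate $\bar z$ satisfies*

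$$F(\bar z)-\min F\le NW\left(b+G\,\frac{1+2\sqrt{2\ln(1/\delta)}}{\sqrt T}\right).$$

*Proof.* Let $z_t$ be the iterates, $g_t$ the received vectors, and $z^*$ a minimizer. The regret bound of [31] gives $\sum_t\langle g_t,z_t-z^*\rangle\le NWG\sqrt T$. By Azuma's inequality [4], replacing each $g_t$ by its conditional mean adds at most $2NWG\sqrt{2T\ln(1/\delta)}$. Replacing these means by subgradients adds at most $TNWb$. Convexity completes the proof. ∎

**Theorem 7.5.** *Let Assumption 4.1 hold and let $p$ be undirected. Algorithm 1 makes*

$$\mathcal O\big(n^{12}\varepsilon^{-4}\log^2(n/\varepsilon)\log(n/\delta)\big)$$

*non-adaptive queries and runs in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, its output satisfies $\mathrm{TV}(P_p,P_q)\le\varepsilon$, and hence (2).*

*Proof.* The number of queries is $n(n+1)m$, which has the stated order. Each record for $e$ lies in $[-n,n]$. By Lemma 5.1, its mean given the earlier repetitions is $d_e(p)$. The Azuma–Hoeffding inequality [4, 14] gives

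$$\mathbb P\big(\|\hat d-d(p)\|_\infty>\xi/2\big)\le2M\exp\Big(-\frac{m\xi^2}{8n^2}\Big)\le\frac\delta2.\tag{8}$$

By Lemma 7.1, $L$ is convex with gradient $\hat d-d(\theta)$. One simulated partition from $P_\theta$ gives the unbiased gradient estimate $\hat d_{\{u,v\}}-\mathbf 1\{C_u\ne C_v\}$, whose entries lie in $[-1,1]$. Lemma 7.4 therefore carries out Step 3 in polynomial time, with failure probability at most $\delta/2$. Lemma 7.3 and (1) finish the proof. ∎

## 8 Extension to the Directed Case

We now let $p$ be any chain network. The algorithm finds an ordered partition into undirected blocks, learns each block with Algorithm 1, and then learns the arcs between blocks.

Fitting a block against a learned model of the downstream network could amplify errors at every level. To avoid this, we simulate the block and seed its simulated output into the *true* downstream network. The errors of different blocks then add.

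The parameters are

$$r=\frac{\varepsilon^2}{24n^2},\qquad W=\Big\lceil\ln\frac{n^2}r\Big\rceil,\qquad\gamma=\frac r{5n^3W},\qquad\beta=\frac{\xi(\gamma)}4,\qquad\tau=\frac\beta{3n^3}.$$

Note that $\beta\le\gamma$. There are polynomially many randomized subroutines, and we divide the failure probability $\delta$ equally among them. The lemmas below hold on the event that all of them succeed.

> **Algorithm 2: Learning a chain network from cascade sizes**
>
> 1. Find ordered blocks $K_1,\dots,K_\ell$ as in Section 8.1. Put $D_0=\emptyset$ and $D_j=K_1\cup\dots\cup K_j$.
> 2. For each $j$, run Algorithm 1 on $K_j$ with the parameters for $n$ nodes and accuracy $\gamma$, adding $D_{j-1}$ to every query. This defines $q$ inside $K_j$.
> 3. For each $j\ge2$, learn $q$ on $K_j\times D_{j-1}$ as in Section 8.2.
> 4. Set all other entries of $q$ to zero and return $q$.

### 8.1 Block detection

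The function $h(A)=\sigma_p(A)-|A|$ is nonnegative and submodular, and it vanishes on closed sets. It also satisfies

$$\mathbb P(\text{some arc leaving }A\text{ is live})\le h(A).\tag{9}$$

Nearly closed sets can thus be found by submodular minimization.

**Lemma 8.1.** *With polynomially many queries and in polynomial time, one can find an ordered partition $K_1,\dots,K_\ell$ for which there is a network $\tilde p$ with the following properties:*

1. *$\tilde p$ is undirected inside each $K_j$;*
2. *each $D_j$ is closed in $\tilde p$;*
3. *$\|\sigma_p-\sigma_{\tilde p}\|_\infty\le\beta$.*

*Proof.* For each ordered pair $(u,v)$ of distinct nodes, consider the Lovász extension

$$F(z)=\int_0^1h\big(\{u\}\cup\{x:z_x>t\}\big)\,dt,\qquad z\in[0,1]^{V\setminus\{u,v\}}.$$

By [18], $F$ is convex and its minimum is $\min\{h(A):u\in A,\ v\notin A\}$. A subgradient is given by the successive increments of $h$ as nodes are added in decreasing order of $z$. At most $n$ queries give an unbiased estimate of this vector, with entries bounded by $n+1$.

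Use Lemma 7.4 to find $\bar z$ with $F(\bar z)\le\min F+\tau$. The value $F(\bar z)$ is a weighted average of $h$ over at most $n$ level sets. Estimate $h$ on each of them within $\tau$. If some estimate is at most $2\tau$, *accept* one such set.

Every accepted set has $h\le3\tau$. If no path of positive-probability arcs leads from $u$ to $v$, then $\min F=0$. In that case a set containing $u$ but not $v$ is accepted.

Let $I(x)$ be the family of accepted sets that contain $x$. Define the blocks as the classes of nodes with equal $I(x)$, ordered by non-increasing $|I(x)|$. Nodes in different strongly connected components are separated by an accepted set. Each block therefore lies in one component, and $p$ is undirected on it by Assumption 4.2.

Obtain $\tilde p$ by deleting every arc that leaves an accepted set. No arc inside a block is deleted, which gives property 1. A remaining arc $(x,y)$ has $I(x)\subseteq I(y)$, so $y$ lies in the block of $x$ or in an earlier block. This gives property 2.

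At most $n^2$ sets are accepted. By (9), some deleted arc is live with probability at most $3n^2\tau$. Influences therefore change by at most $3n^3\tau=\beta$. ∎

From now on, queries are regarded as queries to $\sigma_{\tilde p}$ with bias at most $\beta$. For $A\subseteq K_j$, property 2 shows that $\sigma_{\tilde p}(A\cup D_{j-1})$ equals $|D_{j-1}|$ plus the influence of $A$ in the undirected network on $K_j$.

The constant $|D_{j-1}|$ cancels in the records of Algorithm 1. Each record has bias at most $2\beta=\xi(\gamma)/2$, and the sampling error is at most $\xi(\gamma)/2$, as in (8). By Lemma 7.3 and Remark 7.1, the true and learned partition laws on $K_j$ satisfy

$$\mathrm{TV}(P_j,\hat P_j)\le\gamma.\tag{10}$$

### 8.2 Learning of the arcs between blocks

Fix $j\ge2$ and write $K=K_j$ and $D=D_{j-1}$. Let $\Pi\sim P_j$. For $\rho\in D$, let $R_\rho$ be the set of nodes in $D$ that reach $\rho$ along live arcs of $\tilde p$. These sets depend only on arcs inside $D$ and are independent of $\Pi$.

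For $C\subseteq K$, $R\subseteq D$ and $w\in[0,W]^{K\times D}$, define

$$a(C,R)=\prod_{x\in C,\,y\in R}(1-\tilde p_{xy}),\qquad a_w(C,R)=\exp\Big(-\sum_{x\in C,\,y\in R}w_{xy}\Big).$$

These are the true and modelled probabilities that no arc from $C$ to $R$ is live.

**Lemma 8.2.** *With polynomially many queries and in polynomial time, one can find $\hat w$ such that*

$$\mathbb E\sum_{C\in\Pi}\sum_{\rho\in D}\big|a(C,R_\rho)-a_{\hat w}(C,R_\rho)\big|\le\varepsilon/2.$$

*Proof.* For $a\in[0,1]$ and $c\in(0,1]$, put $\varphi(a,c)=c-a+a\ln(a/c)$, with $0\ln0=0$. As a function of $a$, it has value and derivative zero at $a=c$, and second derivative $1/a\ge1$. Hence

$$\varphi(a,c)\ge(a-c)^2/2.\tag{11}$$

We minimize

$$J(w)=\mathbb E\sum_{C\in\Pi}\sum_{\rho\in D}\varphi\big(a(C,R_\rho),a_w(C,R_\rho)\big).$$

The map $t\mapsto\varphi(a,e^{-t})$ is convex with derivative $a-e^{-t}$. So $J$ is convex, and

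$$\partial_{xy}J(w)=\sum_{\rho\in D}\mathbb E\Big[\mathbf 1\{y\in R_\rho\}\big(a(C_x,R_\rho)-a_w(C_x,R_\rho)\big)\Big].\tag{12}$$

**Step 1: the minimum is small.** Let $w^\circ_{xy}=\min\{W,-\ln(1-\tilde p_{xy})\}$. If no entry in $C\times R$ is truncated, then $a=a_{w^\circ}$ and $\varphi=0$. Otherwise $a\le a_{w^\circ}\le e^{-W}$, and so $\varphi\le e^{-W}$. Therefore $\min J\le n^2e^{-W}\le r$.

**Step 2: the gradient can be measured.** The gain from adding $y$ to the seed set $\{x\}$ counts the nodes reached from $y$ but not from $x$. Thus

$$\sigma_{\tilde p}(\{x,y\})-\sigma_{\tilde p}(\{x\})=\sum_{\rho\in D}\mathbb E\big[\mathbf 1\{y\in R_\rho\}\,a(C_x,R_\rho)\big].\tag{13}$$

For the other term of (12), simulate the cluster $\hat C_x$ of $x$ under $\hat P_j$. Form $Z\subseteq D$ by including each $y'\in D$ independently with probability $1-a_w(\hat C_x,\{y'\})$. Given $\hat C_x$, the set $Z$ misses any fixed $R$ with probability $a_w(\hat C_x,R)$. Hence

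$$\mathbb E\big[\sigma_{\tilde p}(Z\cup\{y\})-\sigma_{\tilde p}(Z)\big]=\sum_{\rho\in D}\mathbb E\big[\mathbf 1\{y\in R_\rho\}\,a_w(\hat C_x,R_\rho)\big].\tag{14}$$

By (10), replacing $\hat C_x$ with $C_x$ changes the right side by at most $n\gamma$. The four queries in (13) and (14) therefore give an estimate of (12). Its magnitude is at most $2n$ and its bias is at most $4\beta+n\gamma\le5n\gamma$.

**Step 3: optimization.** Apply Lemma 7.4 in dimension at most $n^2$. The bias term is at most $5n^3W\gamma=r$, and polynomially many steps make the other term at most $r$. We obtain $J(\hat w)\le3r$. By Cauchy–Schwarz and (11), the sum in the statement is at most $n\sqrt{2J(\hat w)}\le n\sqrt{6r}=\varepsilon/2$. ∎

Step 3 of Algorithm 2 sets $q_{xy}=1-e^{-\hat w_{xy}}$. It remains to combine the blocks.

**Lemma 8.3 (Influence Discrepancy Bound).** *The output of Algorithm 2 satisfies*

$$\|\sigma_{\tilde p}-\sigma_q\|_\infty\le\ell\,(n\gamma+\varepsilon/2).$$

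*Proof.* Let $p^{(j)}$ agree with $\tilde p$ on arcs whose tail is in $D_j$, and with $q$ on all other arcs. Then $p^{(0)}=q$ and $p^{(\ell)}=\tilde p$. We compare $p^{(j)}$ and $p^{(j-1)}$ on an arbitrary seed set.

The set $D_j$ is closed in both networks, and arcs with tails outside $D_j$ have the same law in both. Condition on these arcs. They determine the reached nodes outside $D_j$. They also determine the set $A'\subseteq D_j$ of nodes that are seeded or are hit directly from a reached node outside $D_j$. It therefore suffices to compare the two influences of a fixed $A'\subseteq D_j$.

Let $\Pi_{A'}$ be the family of clusters of $K_j$ that meet $A'$. A node $\rho\in D_{j-1}$ is missed exactly when $R_\rho$ contains no node of $A'$ and receives no live arc from these clusters. Hence

$$\sigma_{p^{(j)}}(A')=\mathbb E\Bigg[\sum_{C\in\Pi_{A'}}|C|+\sum_{\rho\in D_{j-1}}\Big(1-\mathbf 1\{A'\cap R_\rho=\emptyset\}\prod_{C\in\Pi_{A'}}a(C,R_\rho)\Big)\Bigg].$$

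The same formula holds for $p^{(j-1)}$, with $\Pi\sim\hat P_j$ and with $a_{\hat w}$ in place of $a$. The law of $R_\rho$ is unchanged, because both networks agree with $\tilde p$ inside $D_{j-1}$.

The bracket lies in $[0,n]$, so changing the law of $\Pi$ costs at most $n\gamma$ by (10). For numbers in $[0,1]$, we have $|\prod_i a_i-\prod_i c_i|\le\sum_i|a_i-c_i|$. Under $\Pi\sim P_j$, replacing $a$ by $a_{\hat w}$ thus costs at most $\varepsilon/2$ by Lemma 8.2. This second term is absent for $j=1$. Summing over $j$ proves the claim. ∎

**Theorem 8.4.** *Let Assumptions 4.1 and 4.2 hold. The number of queries and the running time of Algorithm 2 are polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, it returns a chain network $q$ with*

$$|\sigma_q(A)-\sigma_p(A)|\le\varepsilon n\qquad\text{for every }A\subseteq V.$$

*Proof.* The quantities $W$, $1/r$, $1/\gamma$ and $1/\tau$ are bounded by polynomials in $n$ and $1/\varepsilon$. The resource bounds then follow from Lemmas 8.1 and 8.2 and the proof of Theorem 7.5.

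The output is undirected inside blocks, and its other arcs lead to earlier blocks. It is therefore a chain network. Since $\ell\le n$, Lemmas 8.1 and 8.3 give

$$\|\sigma_p-\sigma_q\|_\infty\le\beta+n^2\gamma+\frac{\varepsilon n}2\le\varepsilon n.\qquad∎$$

## 9 Discussion on Special Cases

### 9.1 Seed selection under arbitrary constraints

Influence maximization is NP-hard even for a known acyclic network [15]. As is usual in online influence maximization [9, 28], we leave the final optimization to an offline oracle.

**Corollary 9.1.** *Let $q$ satisfy (2) and let $\alpha\in(0,1]$. For any nonempty family $\mathcal F$ of seed sets, every $\hat A\in\mathcal F$ with $\sigma_q(\hat A)\ge\alpha\max_{\mathcal F}\sigma_q$ satisfies*

$$\sigma_p(\hat A)\ge\alpha\max_{\mathcal F}\sigma_p-2\varepsilon n.$$

*Proof.* Apply (2) at $\hat A$ and at a maximizer of $\sigma_p$. ∎

With $\alpha=1$, polynomially many cascade sizes give a seed set within $2\varepsilon n$ of the exact optimum. The value-query barrier of [20] therefore does not apply to chain networks. One set of queries serves all budgets and constraints simultaneously.

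### 9.2 Online influence maximization with an average budget

As in budgeted online influence maximization [22], we allow unused budget to be spent in later rounds. Fix $1\le k\le n$. The learner chooses $A_1,\dots,A_T$ subject to $\sum_{s\le t}|A_s|\le kt$ for every $t$. Its regret is

$$R_T=T\max_{|A|\le k}\sigma_p(A)-\mathbb E\sum_{t=1}^T\sigma_p(A_t).$$

**Corollary 9.2.** *For undirected networks with full-bandit feedback, there is a policy with $R_T=\tilde{\mathcal O}(n^{18/5}T^{4/5})$. It runs in polynomial time apart from one exact offline optimization.*

*Proof.* Put $\varepsilon=(n^{13}/T)^{1/5}$ and $\delta=1/T$. If $\varepsilon\ge1$, the trivial bound $nT$ suffices. Otherwise let $N=\tilde{\mathcal O}(n^{12}\varepsilon^{-4})$ be the number of queries of Algorithm 1.

Seed the empty set for $nN$ rounds, then run Algorithm 1, and then play an optimal $k$-set for $q$. Stop whenever round $T$ is reached. The initial rounds save enough budget for all the queries. By Corollary 9.1,

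$$R_T\le n(n+1)N+2\varepsilon nT+\delta nT=\tilde{\mathcal O}(n^{18/5}T^{4/5}).\qquad∎$$

This bound is polynomial in $n$ for every $k$. Treating the seed sets as unrelated arms gives regret of order $n\sqrt{\binom nkT}$ [6, 24].

## 10 Conclusion

Cascade sizes alone suffice to learn the entire influence function of an undirected, acyclic or chain network in polynomial time. For undirected networks, random seed orders reveal the separation probabilities, and these determine the cluster partition stably. For directed arcs between blocks, seeding simulated outputs into the true network keeps the errors additive. Polynomially many queries therefore approach the exact optimum of influence maximization on these networks.

Two questions remain open. The first is whether the same holds for networks with asymmetric directed cycles. The second is whether it holds when every query is limited to $k$ seeds.
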